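\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Streaming PCA Needs Nearly Quadratic Memory\\ to Match Batch PCA}
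\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory a one-pass algorithm needs to match the sample complexity of batch principal component analysis (PCA). We work in the spiked covariance model in dimension $p$, with noise variance $\sigma^2$ and any number of spikes. We admit only instances on which batch PCA finds the top component about as cheaply as it finds a single spike, with $\tilde O(\sigma^4p)$ samples. In the high-noise regime $p\le\sigma\le p^{10}$, we prove that the optimal sample complexity with $S$ bits of memory is
\[
\tilde\Theta\Big(\sigma^4p\,\big(p^2/S\big)^{1/4}\Big)
\]
for every $S$ from nearly linear to quadratic. Matching batch PCA up to logarithmic factors therefore takes $\tilde\Omega(p^2)$ bits, although the output is a single vector. The lower bound is unconditional and holds for all algorithms. Its proof confines what an algorithm learns to a block Krylov space of bounded width and depth. The upper bound uses a momentum iteration to draw a few samples from a Gaussian with much larger eigengaps, and runs batch PCA on those.
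\end{abstract}

\section{Introduction}

Principal components are usually computed from the $p\times p$ empirical covariance matrix, which in high dimension is too large to hold. Mitliagkas, Caramanis and Jain \cite{mcj} asked whether one pass over the data, with memory comparable to the size of the output, can achieve the same sample complexity. For the spiked covariance model \cite{johnstone} they showed that it can, up to logarithmic factors in the dimension, if the algorithm keeps one vector per spike. With fewer vectors than spikes, their guarantee is that the output lies near the span of the spikes. It does not single out the leading ones.

We show that this restriction is necessary. When many spikes compete, no algorithm with substantially subquadratic memory comes close to batch PCA, even for the top component alone. We also determine the price of each level of memory. Among instances that are about as easy for batch PCA as a single spike, $S$ bits cost a factor $(p^2/S)^{1/4}$ in samples, up to logarithms. For example, $p^{1.9}$ bits cost a factor $p^{1/40}$. The loss is polynomial as soon as the number of spikes polynomially exceeds the number of vectors that fit in memory.

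The result has one main limitation: it is proved for noise level $\sigma\ge p$. In that regime a block of $p$ samples is almost pure noise, which lets us dominate an arbitrary memory update by a set of linear measurements. We do not settle the case of constant $\sigma$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:form} defines the model. Section~\ref{sec:main} states the tradeoff, with the algorithm in Section~\ref{sec:upper}, the lower bound in Section~\ref{sec:lower}, and consequences in Section~\ref{sec:conseq}. The lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

The block power method of \cite{mcj} was extended to general spectra in \cite{hp}, and the benefit of extra vectors was studied in \cite{bdwy}. Oja's algorithm is known to match the matrix Bernstein bound \cite{jain,al,hnw,gkty}, and its sharp threshold for one spike is found in \cite{dey}. The Bernstein-type bounds charge every direction for the smallest eigengap. They are optimal when only that gap is specified, but on the instances studied here they can exceed the batch sample complexity by a factor of order $p$. Momentum for stochastic PCA was analyzed in \cite{xu}. Our recursion is the Nesterov-type recursion studied in \cite{fb}, and accelerated iterations were used to sample Gaussians in \cite{fox}.

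Memory lower bounds for the top eigenvector are known for worst-case matrices whose rows arrive in adversarial \cite{px} or random \cite{kw} order. For independent samples, memory--sample tradeoffs are known for parity learning \cite{raz}, high-accuracy regression \cite{ssv}, sparse PCA and correlation detection \cite{shamir,ds,ghps}, and tensor PCA and non-Gaussian component analysis \cite{dh,pensia}. These results rest on discrete structure, high precision, sparsity or higher moments. They do not apply to constant-accuracy recovery of a dense Gaussian principal component.

Lower bounds for eigenvalue problems are also known for algorithms restricted to matrix--vector queries \cite{ser,bhsw}. We borrow the main idea of Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw}: a Wishart matrix remains Wishart after a query. We use a planted variant of it. A streaming algorithm need not make queries, and most of our work goes into bridging the two models.

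Several other tools are borrowed. That $S$ bits carry Fisher information of trace $O(S)$ is due to Barnes, Han and \"Ozg\"ur \cite{bho}. We run the transport argument of Otto and Villani \cite{ov} in the spectral norm. We sample directions much as in online row sampling \cite{cmp}, and we use the dyadic argument of Rademacher and Menshov. The Gaussian approximation of Wishart matrices is from \cite{bder,jl}, and our analysis of batch PCA follows the secular-equation method of, e.g., \cite{paul}.

In summary, we know of no published lower bound showing that Gaussian PCA needs polynomially more samples under subquadratic memory, and of no published algorithm that attains the tradeoff below.

\section{Problem Formulation and Notation}\label{sec:form}

The stream consists of independent samples
\[
\bx_t=A\bz_t+\bw_t\in\R^p,\qquad \bz_t\sim\N(0,I_r),\quad \bw_t\sim\N(0,\sigma^2I_p),
\]
where $A\in\R^{p\times r}$ is unknown and, as in \cite{mcj}, $\|A\|=1$. Let $M=AA^\top$ have eigenvalues $1>1-\gamma_2\ge\dots\ge1-\gamma_p\ge0$ and top eigenvector $\bu$. Define
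\[
\cH(A)=\sum_{j=2}^p\gamma_j^{-2},\qquad \cC=\{A:\ \|A\|=1,\ \cH(A)\le2p\}.
\]
For $\sigma\ge1$, the classical asymptotic squared error of batch PCA is of order $\sigma^4\cH(A)/n$ \cite{anderson}. A single spike has $\cH=p-1$, the least possible value. So $\cC$ consists of the instances, of any rank, that are about as easy as a single spike.

An \emph{$S$-bit algorithm} keeps a state in $\{0,1\}^S$. The next state is any measurable function of the time, the current state, the current sample and a random seed, which is stored for free. The output $\hat\bu$ is a unit vector determined by the final state and the seed. The algorithm knows $p$ and $\sigma$. Let $n^*(S)$ be the least number of samples with which some $S$-bit algorithm achieves $\ip{\hat\bu}{\bu}^2\ge1/2$ with probability $0.99$ for every $A\in\cC$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{(q)}=(\E\|X\|^q)^{1/q}$. Projectors are orthogonal, and $P^\perp=I-P$. A GOE matrix is a symmetric matrix with density proportional to $e^{-\|E\|_F^2/4}$. The letters $c,C$ denote positive absolute constants, not always the same ones. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log p$, which we have not optimized. We always assume that $p$ exceeds an absolute constant.

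\section{Algorithm and Guarantees}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $p\le\sigma\le p^{10}$. Batch PCA achieves $\ip{\hat\bu}{\bu}^2\ge1/2$ with probability $0.99$ for every $A\in\cC$ from $\tilde O(\sigma^4p)$ samples. For every $S$ with $p\log^7p\le S\le p^2$,
\[
n^*(S)=\tilde\Theta\Big(\sigma^4p\,(p^2/S)^{1/4}\Big).
\]
\end{theorem}

We prove the two bounds in turn and combine them in Section~\ref{sec:conseq}. Standard facts are listed as (P1)--(P4) in Appendix~\ref{app:prelim}.

\subsection{The Upper Bound}\label{sec:upper}

Algorithm~\ref{algo} multiplies $m$ vectors by one noisy copy of $M$ per block. It then adds just enough noise to make the total noise standard Gaussian. The $m$ columns thereby become independent samples from a Gaussian whose covariance is an explicit function of $M$.

\begin{algorithm}[h]
\caption{Block Momentum Sampling}\label{algo}
\begin{algorithmic}[1]
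\REQUIRE number of columns $m$, number of blocks $T$, block size $B$
\STATE $W_{-1},W_0,Y\leftarrow0\in\R^{p\times m}$
\FOR{$\tau=1,\dots,T$}
\STATE $R\leftarrow2W_{\tau-1}-W_{\tau-2}$; abort if $2\sigma^4\|R\|^2>B$
\STATE $W_\tau\leftarrow\frac1B\sum_t(\bx_t\bx_t^\top-\sigma^2I)R$, accumulated over the next $B$ samples
\STATE add to $W_\tau$ a centered Gaussian with covariance $I-\frac{\sigma^4}{B}\mathrm{Cov}(ER)$, where $E$ is GOE
\STATE $Y\leftarrow Y+W_\tau$
\ENDFOR
\ENSURE the top left singular vector of $Y$
\end{algorithmic}
\end{algorithm}

In Step 5, $R$ is fixed and the covariance is an operator on $\R^{p\times m}$. It is positive semidefinite because $\mathrm{Cov}(ER)\preceq2\|R\|^2I$.

\begin{theorem}\label{thm:upper}
Let $\sigma\ge p$, $\epsilon\in(0,1)$, $\kappa=\epsilon^{-2}\log^5p$ and $\kappa\le m\le p$. Set $T=\lceil(\kappa p/m)^{1/4}\rceil+1$ and $B=\lceil C\kappa\sigma^4p\rceil$. For every $A\in\cC$, Algorithm~\ref{algo} achieves $\ip{\hat\bu}{\bu}^2\ge1-\epsilon^2$ with probability $0.99$, using $O(mp\log(\sigma p))$ bits.
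\end{theorem}

The proof has three components: (a) each block acts as a Gaussian oracle; (b) $T$ steps divide the batch sample complexity by $T^4$; (c) batch PCA attains its asymptotic error, up to logarithms, already at that sample size.

\begin{lemma}\label{lem:goe}
If $\sigma\ge p$ and $B\ge p^5$, then $\frac1B\sum_{t\le B}\bx_t\bx_t^\top-\sigma^2I$ is within total variation distance $C/p$ of $M+\sigma^2E/\sqrt B$, where $E$ is GOE.
\end{lemma}

\begin{lemma}\label{lem:filter}
Define polynomials by $f_{-1}=0$, $f_0=1$ and $f_{k+1}(x)=x(2f_k(x)-f_{k-1}(x))$. Let $g_k=f_0+\dots+f_k$ and $\psi=\sum_{k<T}g_k^2$, with $T\ge2$. Then $f_k(1)=k+1$, and for $x=1-\gamma\in[0,1)$,
\[
|f_k(x)|\le k+1,\qquad \sum_kf_k(x)^2\le\gamma^{-2},\qquad
\frac{\psi(x)}{\psi(1)}\le\min\Big\{1-c\min(1,T^2\gamma),\ \frac{C}{T^4\gamma^2}\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:batch}
Let $Y\in\R^{p\times n}$ have independent $\N(0,\Psi)$ columns, where $\Psi$ has eigenvalues $1>\psi_2\ge\dots\ge\psi_p$ and top eigenvector $\bu$. Put
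\[
\beta=(1-\psi_2)^{-2}+\sum_{j\ge2}\psi_j(1-\psi_j)^{-2},\qquad L=C\log^2(pn).
\]
If $n\ge128L^2\beta$, then with probability $1-1/p$ the top eigenvector $\hat\bu$ of $YY^\top$ satisfies $1-\ip{\hat\bu}{\bu}^2\le32L^2\beta/n$, and the top eigengap of $YY^\top$ is at least $\sqrt{n/8}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:goe}, we may couple the $T$ block matrices with their Gaussian versions, failing with probability $CT/p$. Until an abort, $W_\tau=M(2W_{\tau-1}-W_{\tau-2})+Z_\tau$, where the $Z_\tau$ are independent standard Gaussian matrices. Continue this recursion regardless of aborts. Then
\[
W_\tau=\sum_{k<\tau}f_k(M)Z_{\tau-k},\qquad Y=\sum_{k<T}g_k(M)Z_{T-k}.
\]
By Lemma~\ref{lem:filter}, the columns of $W_\tau$ have a covariance of norm at most $T^3$ and trace at most $T^3+2p$. By (P1), $\|W_\tau\|^2\le C(p+mT^3)\le C\kappa p$ for all $\tau$, with probability $1-Te^{-m}$. On that event there is no abort.

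The columns of $Y$ are independent $\N(0,\psi(M))$. By Lemma~\ref{lem:filter}, the matrix $\psi(M)/\psi(1)$ has top eigenvector $\bu$, and its parameter $\beta$ is at most $C(1+\cH(A)/T^4)\le Cm/\kappa$. Lemma~\ref{lem:batch} with $n=m$ gives error at most $C\log^4p/\kappa\le\epsilon^2/2$.

Finally, round all stored entries to multiples of $(\sigma p)^{-20}$. With probability $1-o(1)$ they stay below $(\sigma p)^{20}$. Rounding adds an error of norm at most $p^{-10}$ to each step of the recursion, and so changes $W_\tau$ and $Y$ by at most $p^{-9}$. With probability $1-o(1)$, $\|Y\|\le p^2$ and the eigengap of $YY^\top$ is at least $1$. Hence the output moves by $O(p^{-7})$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\sigma\ge p$, and let $m,r$ be positive integers with $m\log^{13}p\le r\le p/16$. For every algorithm with at most $mp$ bits of memory and
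\[
n\le\frac{\sigma^4p}{\log^{41}p}\cdot\frac rm
\]
samples, there is a matrix $A$ of rank $r$, with $\|A\|=1$ and $\cH(A)\le p+Cr^4/m^3$, for which $\E\ip{\hat\bu}{\bu}^2\le1/\log p$.
\end{theorem}

\subsubsection{The hard instance}

For a nonzero $\bh\in\R^d$, which we call the \emph{hint}, let $\pi_{d,\bh}$ be the following law of a pair $(\bb,\Gamma)$. The unit vector $\bb\in\R^d$ has density proportional to $|\ip\bh\bb|^m$. Given $\bb$, the matrix $\Gamma\in\R^{d\times(d+m)}$ has independent $\N(0,I-\bb\bb^\top)$ columns.

Draw $(\bv,G)\sim\pi_{r,\mathbf e_1}$ and, independently, a uniformly random $U\in\R^{p\times r}$ with orthonormal columns. Set
\[
H=\Big(I-\frac{GG^\top}{20r}\Big)_+,\qquad A=UH^{1/2},\qquad M=UHU^\top,\qquad \bu=U\bv,
\]
where $(\cdot)_+$ is the positive part. By (P1), $\|G\|\le4\sqrt r$ except with probability $e^{-r}$. In that case the positive part is inactive and $A$ has rank $r$.

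On $\bv^\perp$, $G$ is a standard Gaussian $(r-1)\times(r+m)$ matrix. Its $j$-th smallest singular value is at least the smallest singular value of any $r-j$ of its rows. By (P2) and a union bound, with probability at least $1/2$ we have $\|G\|\le4\sqrt r$ and $\gamma_{j+1}\ge c(m+j)^2/r^2$ for $1\le j<r$. This gives $\cH(A)\le p+Cr^4/m^3$. It therefore suffices to prove, for every deterministic algorithm and this random $A$, that
\begin{equation}\label{eq:goal}
\E\ip{\hat\bu}{\bu}^2\le1/(2\log p).
\end{equation}

\subsubsection{Analysis}

The proof again has three components. (a) The information retained from a block is dominated by linear measurements of $M$ that do not depend on $M$. (b) Outside a shallow Krylov space generated by the heavily measured directions, these measurements barely see $H$, because the algorithm cannot locate the corresponding part of $U$. (c) Queries to $G$ in few rounds, even with such weak measurements added, do not find $\bv$.

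Put
\[
\theta=\sigma^{-2},\quad q=\lceil\log^2p\rceil,\quad \Lambda=q^2,\quad \eta=\Lambda^{-7},\quad J=\Big\lfloor\frac{r}{m\Lambda^3}\Big\rfloor,\quad \nu=\Lambda^2\eta r^2 .
\]
Rescale the samples to have covariance $I+\theta M$, and cut the stream into \emph{blocks} of $p$ samples. Group the blocks into $J$ \emph{epochs} of $\lfloor c\eta\sigma^4\rfloor$ blocks each. This covers at least $n$ samples, and the algorithm ignores the surplus.

The \emph{transcript} is the list of states at the ends of the blocks. Let $F_e(M)$ be the probability of the observed transcript through epoch $e$. It is smooth and positive in $M$. Its score $D_e=\nabla_M\log F_e$, a symmetric matrix, is a sum of one term $\Delta_\tau$ per block. Given $(U,G)$, these terms are martingale differences. We write $\E_{\tau-1}$ for expectation given $(U,G)$ and everything before block $\tau$.

Call an event \emph{rare} if it has probability at most $p^Ce^{-\Lambda}$, and \emph{negligible} if it has probability $p^{-\omega(1)}$. The score $D_e$ is a conditional expectation of the score of the raw data, so $\|D_e\|_{(2q)}\le p^C$ by (P3). The other quantities that we integrate obey the same crude bound. By Cauchy--Schwarz, rare events contribute $p^{-\omega(1)}$ to the norms $\|\cdot\|_{(q)}$, and negligible events contribute $p^{-\omega(1)}$ to second moments. We omit these additive terms.

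\begin{lemma}\label{lem:block}
For each block $\tau$ there are symmetric matrices $Y_{\tau k}$, determined by $\tau$ and the state before the block, such that for all $0\preceq M\preceq I$ and all symmetric $Y$,
\[
\E_{\tau-1}\ip{\Delta_\tau}{Y}^2\le\sum_k\ip{Y_{\tau k}}{Y}^2\le C\theta^2p\|Y\|_F^2,
\qquad \sum_k\|Y_{\tau k}\|_F^2\le C\theta^2mp^2 .
\]
\end{lemma}

Taking for $Y$ the symmetric part of a rank-one matrix shows that
\begin{equation}\label{eq:dom}
\E_{\tau-1}[\Delta_\tau X\Delta_\tau]\preceq\sum_kY_{\tau k}XY_{\tau k}\qquad\text{for all }X\succeq0 .
\end{equation}

A \emph{draw} from a matrix $0\preceq N\preceq I$ is the projector onto a random set of its eigenvectors, each kept independently with probability equal to its eigenvalue. A draw has mean $N$.

We define increasing projectors $V_e$ on $\R^p$, starting from $V_1=0$, which track the heavily measured directions. After epoch $e$, list the matrices $V_e^\perp Y_{\tau k}V_e^\perp$ of that epoch as $Y_1,Y_2,\dots$, and put $\Phi_e(X)=\sum_kY_kXY_k$. If the constant in the epoch length is small enough, Lemma~\ref{lem:block} gives, for $X\succeq0$,
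\begin{equation}\label{eq:phi}
\sum_k\ip{Y_k}{Y}^2\le\eta p\|Y\|_F^2,\qquad \|\Phi_e(X)\|\le\eta p\tr X,\qquad \tr\Phi_e(I)\le\eta mp^2 .
\end{equation}
Let $V_{e+1}-V_e$ be a draw from $\Phi_e(I)/(\eta p^2)$. Finally, let $K_{e,j}$ be the projector onto the column span of
\[
U^\top V_e,\quad (GG^\top)U^\top V_e,\quad\dots,\quad(GG^\top)^jU^\top V_e ,
\]
and put $U_{e,j}=UK_{e,j}^\perp$. Note that $V_eU_{e,j}=0$, and that $K_{e,j}$ increases with $e$ and $j$.

\begin{lemma}\label{lem:mart}
\emph{(i)} Let $X_\tau=L_\tau\Delta_\tau R_\tau$. Here $L_\tau,R_\tau$ have norm at most $1$, have at most $p$ rows and columns, and are determined by $(U,G)$ and the past before block $\tau$. Outside a rare event, for all $l$ and all unit vectors $\bx,\by$,
\[
\Big(\sum_{\tau\le l}\bx^\top X_\tau\by\Big)^2\le C\Lambda^2\Big(1+\sum_{\tau\le l}\big(\bx^\top\E_{\tau-1}[X_\tau X_\tau^\top]\bx+\by^\top\E_{\tau-1}[X_\tau^\top X_\tau]\by\big)\Big).
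\]
\emph{(ii)} Let $\Pi_1,\dots,\Pi_J$ be draws from adaptively chosen matrices $N_1,\dots,N_J$ of dimension at most $p$ and trace at most $m$. Outside a rare event, every $\Pi_e$ has rank at most $\Lambda m$, and $\sum_eN_e\preceq2\sum_e\Pi_e+2\Lambda I$.
\end{lemma}

The next lemma is component (b), and is the heart of the argument.

\begin{lemma}\label{lem:krylov}
Let $N_e=U_{e,q}^\top\Phi_e(U_{e,q}U_{e,q}^\top)U_{e,q}$. Outside a negligible event, $\|N_e\|\le\nu$ and $\tr N_e\le\nu m$ for all $e\le J$.
\end{lemma}

For component (c), consider a party that queries $G$. Let $P$ project onto the directions queried so far, and let $Q$ project onto the column span of $G^\top P$. The party is told $PG$ and $GQ$. It then knows $GG^\top P$. What remains hidden is
\[
\bb=\frac{P^\perp\bv}{\|P^\perp\bv\|},\qquad \Gamma=GQ^\perp=P^\perp GQ^\perp .
\]

\begin{lemma}\label{lem:self}
Suppose $(\bv,G)\sim\pi_{r,\mathbf e_1}$, and at most $r/2$ directions are queried, each chosen from the earlier answers. Given the answers, $(\bb,\Gamma)$, viewed on the ranges of $P^\perp$ and $Q^\perp$, has law $\pi_{d,\bh}$. Here $d=r-\rank P$, and the hint $\bh$ is determined by the answers.
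\end{lemma}

\begin{lemma}\label{lem:stein}
Fix $U$, the answers, and a transcript through epoch $e$. Let $(\bb,\Gamma)$ have density proportional to $F_e(M)$ with respect to $\pi_{d,\bh}$. For every projector $\Pi\preceq P^\perp$ with $\Pi\bh=\bh$,
\[
\E\|\Pi\bb\|^2\le\frac{2(\rank\Pi+m)}{d}+\frac{\E\|\Pi\bg\|^2}{d^2},
\]
where $\|\bg\|\le\|G\|^2\|D_e\|_F/r$ always, and $\bg=\Gamma\Gamma^\top U^\top D_eU\bb/(10r)$ when $\|G\|\le4\sqrt r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We introduce an observer who knows $U$, watches the transcript and the draws, and queries $G$ in rounds. The algorithm does not see the answers. In every round the observer queries the current hint, together with the following directions.
\begin{itemize}
\item Before epoch $e$, it spends $q+1$ rounds on the columns of $(GG^\top)^jU^\top(V_e-V_{e-1})$, for $j=0,\dots,q$, with $V_0=0$. Its projector $P_{[e]}$ during epoch $e$ then satisfies $P_{[e]}\succeq K_{e,q}$.
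\item After epoch $e$ it knows $N_e'=P_{[e]}^\perp N_eP_{[e]}^\perp$. It spends one round, numbered $i(e)$, on a draw from $N_e'/\nu$.
\item In a final round, numbered $i_*=J(q+2)+1$, it queries $U^\top\hat\bu$.
\end{itemize}
If a draw has rank above $\Lambda m$, or the bounds of Lemma~\ref{lem:krylov} fail, the observer queries only hints from then on and takes $N_e'=0$. This event is negligible. In all cases it queries at most $2i_*\Lambda m\le r/2$ directions.

Let $P_i,Q_i,\bb_i$ be the values after round $i$, and put $\phi_i=\|(P_i-P_{i-1})\bb_{i-1}\|^2$. For $j<i$ we have $\ip{\bb_i}{\bb_j}^2=\prod_{j<l\le i}(1-\phi_l)$. Hence
\begin{equation}\label{eq:b}
\|\bb_i-\bb_j\|^2\le2\sum_{j<l\le i}\phi_l,\qquad
\ip{\hat\bu}{\bu}^2\le\|P_{i_*}\bv\|^2\le\sum_i\phi_i .
\end{equation}

\emph{Step 1: one round.} Define
\[
\Xi_i=\sum_{e\text{ before round }i}P_{[e]}^\perp U^\top(D_e-D_{e-1})UP_{[e]}^\perp,\qquad \by_i=\Xi_i\bb_{i-1},
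\]
with $D_0=0$, so that $\by_1=0$. Once $U$, the transcript and the coins used for draws are fixed, each query is a function of the earlier answers. By Lemma~\ref{lem:self} and Bayes' rule, the observer's posterior before round $i$ therefore has the form required by Lemma~\ref{lem:stein}, with $e$ the last completed epoch.

On the range of $P_{i-1}^\perp$, the bilinear forms $U^\top D_eU$ and $\Xi_i$ agree. Also $(P_i-P_{i-1})GQ_i^\perp=0$. So, when $\|G\|\le4\sqrt r$,
\[
(P_i-P_{i-1})\bg=\tfrac1{10r}(P_i-P_{i-1})G\,(Q_i-Q_{i-1})G^\top\by_i .
\]
Lemma~\ref{lem:stein} gives
\begin{equation}\label{eq:round}
\E\phi_i\le\frac{C\Lambda m}{r}+\frac{C}{r^3}\,\E\|(Q_i-Q_{i-1})G^\top\by_i\|^2 .
\end{equation}

\emph{Step 2: increments of $\by_i$.} By \eqref{eq:dom} and $P_{[e]}\succeq K_{e,q}$, the predictable quadratic variation of $\Xi$ during epoch $e$ is at most $N_e'$. The draws from the matrices $N_e'/\nu$ are mutually orthogonal, so Lemma~\ref{lem:mart}(ii) gives $\|\sum_eN_e'\|\le4\Lambda\nu$. Lemma~\ref{lem:mart}(i) then gives $\max_i\|\Xi_i\|^2\le C\Lambda^3\nu$. All of this holds outside a negligible event.

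For $j<i$, write
\[
\by_i-\by_j=\Xi_i(\bb_{i-1}-\bb_{j-1})+(\Xi_i-\Xi_j)\bb_{j-1}.
\]
The first term is controlled by \eqref{eq:b}. The second is a sum of martingale differences over the epochs with $j<i(e)\le i$. In such an epoch, $P_{[e]}^\perp\bb_{j-1}$ is $\bb_{i(e)-1}$ times a number in $[0,1]$. The epoch thus contributes at most
\[
\E\big[\bb_{i(e)-1}^\top N_e'\bb_{i(e)-1}\big]\le\nu\,\E\phi_{i(e)}
\]
to the second moment, because round $i(e)$ queries a fresh draw with mean $N_e'/\nu$. Therefore
\begin{equation}\label{eq:incr}
\E\|\by_i-\by_j\|^2\le C\Lambda^3\nu\sum_{j\le l\le i}\E\phi_l .
\end{equation}

\emph{Step 3: summing over rounds.} Each $\by_i$ is a sum of at most $C\log p$ increments $\by_k-\by_j$ over dyadic intervals $[j,k]=[1+a2^s,\,1+(a+1)2^s]$. The projectors $Q_i-Q_{i-1}$ are mutually orthogonal. By Cauchy--Schwarz,
\[
\sum_i\|(Q_i-Q_{i-1})G^\top\by_i\|^2\le C\|G\|^2\log p\sum_{[j,k]\text{ dyadic}}\|\by_k-\by_j\|^2 .
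\]
Each index lies in at most $C\log p$ dyadic intervals. Combining this with \eqref{eq:round} and \eqref{eq:incr},
\[
\sum_i\E\phi_i\le\frac{Ci_*\Lambda m}{r}+\frac{C\Lambda^4\nu}{r^2}\sum_i\E\phi_i .
\]
The last coefficient equals $C/\Lambda\le1/2$. Hence $\sum_i\E\phi_i\le C/\Lambda$, and \eqref{eq:goal} follows from \eqref{eq:b}.
\end{proof}

\subsection{The Tradeoff and Its Consequences}\label{sec:conseq}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For batch PCA, apply Lemma~\ref{lem:batch} to $(\sigma^2I+M)/(1+\sigma^2)$, which has $\beta\le2(1+\sigma^2)^2\cH(A)$. For the upper bound on $n^*(S)$, apply Theorem~\ref{thm:upper} with $\epsilon=1/2$ and $m=\lfloor cS/(p\log p)\rfloor$.

For the lower bound, let $m=\lceil S/p\rceil$ and $r=\lfloor cm^{3/4}p^{1/4}\rfloor$. For small $c$, the instances of Theorem~\ref{thm:lower} lie in $\cC$. If $r\ge m\log^{13}p$, that theorem gives the claim. Otherwise $p^2/S$ is polylogarithmic, and it suffices to show $n^*\ge c\sigma^4p$. Take a single, uniformly random spike. Each sample has divergence at most $\sigma^{-4}/4$ from pure noise, and a fixed vector succeeds with probability at most $e^{-cp}$. Fano's inequality completes the proof.
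\end{proof}

\noindent\textbf{Remark (rank).} The same proof applies to the members of $\cC$ of rank at most $r$. For $\sigma\ge p$ and $S\ge p$, it shows that they require
\[
n=\tilde\Omega\Big(\sigma^4p\,\min\big\{rp/S,\ (p^2/S)^{1/4}\big\}\Big).
\]
To stay within logarithmic factors of batch PCA, an algorithm thus needs $\tilde\Omega(rp)$ bits. That is enough to store every spike, although only one is requested.

\medskip
\noindent\textbf{Remark (several components).} The lower bound extends to recovering the top $k\le p/2$ components to a small constant principal angle. Build the hard instance on $p-k+1$ coordinates and put a known unit spike on each remaining coordinate.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{itemize}
\item[(P1)] If $Z$ is a standard Gaussian matrix with $k$ columns and $\Psi\succeq0$, then
\[
\|\Psi^{1/2}Z\|\le\sqrt{\tr\Psi}+(\sqrt k+t)\|\Psi\|^{1/2}
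\]
with probability at least $1-e^{-t^2/2}$ \cite[Section 10]{hmt}.

\item[(P2)] If $Z$ is a standard Gaussian $n\times k$ matrix with $n\ge k$, its smallest singular value is below $t(n-k+1)/\sqrt n$ with probability at most $(et)^{n-k+1}$ \cite{cd,hmt}.

\item[(P3)] Let $\mu$ have density $f$ with respect to a standard Gaussian law, and let $\mathrm{KL}$ be its divergence from that law. The logarithmic Sobolev inequality states that $\mathrm{KL}\le\frac12\E_\mu\|\nabla\log f\|^2$. Talagrand's inequality states that the two laws can be coupled at mean squared Euclidean distance at most $2\,\mathrm{KL}$. By hypercontractivity, a polynomial $g$ of degree $d\le4$ in Gaussian variables satisfies $\|g\|_{(q)}\le Cq^{d/2}\E|g|$. See \cite{bgl}.

\item[(P4)] Let $X_k$ be adapted and $N_k$ predictable symmetric $d\times d$ matrices with $\E_{k-1}e^{X_k}\preceq I+N_k$. Then $\tr\exp\sum_{k\le l}(X_k-N_k)$ is a supermartingale \cite{tropp}. So with probability at least $1-de^{-t}$, we have $\sum_{k\le l}(X_k-N_k)\preceq tI$ for all $l$.
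\end{itemize}

We also need a transport inequality in the spectral norm.

\begin{lemma}\label{lem:transport}
Let $\cS\subseteq\R^p$ be a subspace of dimension at least $p/2$, with projector $\Pi_\cS$, and let $k\le p/16$. Let $O$ be a random matrix with $k$ orthonormal columns in $\cS$, whose density with respect to the uniform law is proportional to a smooth positive function $F$. On an extended probability space, there are a matrix $Z$ with $k$ independent $\N(0,\Pi_\cS/p)$ columns and a variable $\rho\ge0$ such that
\[
OO^\top\preceq C(ZZ^\top+\rho I),\qquad \|\sqrt\rho\|_{(q)}\le\frac Cp\|\Pi_\cS\nabla\log F(O)\|_{(q)}+e^{-cp/q}.
\]
\end{lemma}

\begin{proof}
Work inside $\cS$. Let $R$ be independent of $O$ and distributed as the positive polar factor of a standard Gaussian matrix of the same shape. Let $\lambda$ be its least eigenvalue. By (P2), $\|1/\lambda\|_{(q)}\le C/\sqrt p$, and $\lambda\ge c\sqrt p$ except with probability $e^{-cp}$.

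The matrix $X=OR$ has a density $f$ with respect to the standard Gaussian law, proportional to $F$ evaluated at the orthonormal polar factor of $X$. The derivative of that factor in direction $Y$ is
\[
(I-OO^\top)YR^{-1}+O\int_0^\infty e^{-tR}(O^\top Y-Y^\top O)e^{-tR}\,dt .
\]
This linear map of $Y$ is self-adjoint, being the Hessian of the nuclear norm. It expands spectral norms by at most $2/\lambda$. Thus
\[
\|\nabla\log f(X)\|_{(q)}\le Cp^{-1/2}\|\Pi_\cS\nabla\log F(O)\|_{(q)}.
\]
The function $f$ lies between two positive constants and is smooth outside a set of codimension at least two, so this is also its weak gradient.

Run the Ornstein--Uhlenbeck process $X_t$ from $X$, and let $f_t$ be its density with respect to the Gaussian law. As in \cite{ov}, the laws of $X_t$ are carried by the flow of the velocity field $-\nabla\log f_t$, which is smooth and bounded for $t>0$. The commutation rule for the semigroup gives
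\[
\nabla\log f_t(X_t)=e^{-t}\,\E[\nabla\log f(X)\mid X_t].
\]
Apply Jensen's inequality to the spectral norm, and integrate the speed over $0<t<\infty$. This couples $X$ with a standard Gaussian $X'$ so that $\|X-X'\|_{(q)}\le\|\nabla\log f(X)\|_{(q)}$.

Finally, $OO^\top\preceq2\lambda^{-2}(X'X'^\top+\|X-X'\|^2I)$. Take $Z=X'/\sqrt p$. Take $\rho=\|X-X'\|^2/p$ if $\lambda\ge c\sqrt p$, and $\rho=1$ otherwise.
\end{proof}

\section{Lemmas from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:goe}]
Let $\Sigma=I+\sigma^{-2}M$. The block matrix is $M+\sigma^2\Sigma^{1/2}X\Sigma^{1/2}$, where $I+X$ is the sample covariance of $B$ standard Gaussian vectors. The density of $X$ is proportional to $\det(I+X)^{(B-p-1)/2}e^{-B\tr X/2}$. That of $E/\sqrt B$ is proportional to $e^{-B\|X\|_F^2/4}$. The logarithm of their ratio has gradient
\[
\frac B2\Big(X^2-\frac{p+1}BI\Big)(I+X)^{-1}.
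\]
Standard covariance estimates and (P2) give $\|X\|_{(8)}\le C\sqrt{p/B}$ and $\|(I+X)^{-1}\|_{(4)}\le C$. By the logarithmic Sobolev inequality, the divergence is at most $Cp^3/B\le C/p^2$.

In the eigenbasis of $\Sigma$, the map $E\mapsto\Sigma^{1/2}E\Sigma^{1/2}$ scales at most $p^2$ independent Gaussians by factors in $[1,1+\sigma^{-2}]$. This costs divergence at most $Cp^2\sigma^{-4}\le C/p^2$. Apply Pinsker's inequality to both steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Write $x=\cos^2\varphi$ with $0<\varphi\le\pi/2$, so that $\gamma=\sin^2\varphi$. Induction gives $f_k(1)=k+1$ and
\[
f_k(x)=x^{k/2}\,\frac{\sin((k+1)\varphi)}{\sin\varphi}.
\]
The first two bounds follow. Summing the recursion gives
\[
\gamma g_k(x)=1-f_{k+1}(x)+xf_k(x)=1-x^{(k+1)/2}\cos((k+1)\varphi).
\]
So $\psi(x)\le4T/\gamma^2$, while $\psi(1)\ge T^5/20$.

For the remaining bound we claim that $|f_k(x)|\le(k+1)(1-c\min(1,k^2\gamma))$. If $(k+1)\varphi\le\pi/2$, this follows from the identity
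\[
(k+1)^2-\frac{\sin^2((k+1)\varphi)}{\sin^2\varphi}=2\sum_{a,b=0}^k\sin^2((a-b)\varphi).
\]
Otherwise $k\ge1$ and $1/\sin\varphi\le(k+1)/\sqrt2$. In the sums defining $g_k(1)$ and $\psi(1)$, the upper half of the indices carries at least half of the total. The same type of bound therefore passes to $g_k$, and then to $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
In the eigenbasis of $\Psi$, the rows of $Y$ are $\sqrt{\psi_j}\,\bz_j$, with $\psi_1=1$ and independent standard Gaussian $\bz_j\in\R^n$. Let $W=W_1=\sum_{j\ge2}\psi_j\bz_j\bz_j^\top$, and let $W_j=W-\psi_j\bz_j\bz_j^\top$ for $j\ge2$. For $\lambda>\|W\|$, define
\[
s=\tr(\lambda-W)^{-1},\qquad t=\tr(\lambda-W)^{-2},\qquad s_j=\bz_j^\top(\lambda-W_j)^{-1}\bz_j .
\]
The coordinates $z_{ji}$ of $\bz_j$ in an ordered eigenbasis of $W_j$ are independent standard normals. With probability $1-1/p$, for all $j$ and $k$,
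\[
z_{jk}^2\le C\log(pn),\qquad \Big|\sum_{i\le k}(z_{ji}^2-1)\Big|\le C\sqrt k\log(pn).
\]
Summation by parts and $W_j\preceq W$ then give, for all $\lambda$ at once,
\[
s_j\le s+L\sqrt t,\qquad s_1\ge s-L\sqrt t,\qquad \bz_j^\top(\lambda-W_j)^{-2}\bz_j\le Lt .
\]

Let $\lambda_0$ solve $s+L\sqrt t=1+(1-\psi_2)/2$. The left side decreases from $\infty$ to $0$, so $\lambda_0$ exists. For $\lambda\ge\lambda_0$ and $j\ge2$ we have $1-\psi_js_j\ge(1-\psi_j)/2$. The Sherman--Morrison formula gives
\[
\lambda t-s=\tr W(\lambda-W)^{-2}=\sum_{j\ge2}\frac{\psi_j\,\bz_j^\top(\lambda-W_j)^{-2}\bz_j}{(1-\psi_js_j)^2}\le4L\beta t .
\]
Since $s\le2$ and $\lambda\ge n/s\ge n/2$, it follows that $t\le8/n$. In particular $L\sqrt t\le(1-\psi_2)/4$, so $s_1\ge1$ at $\lambda_0$.

The top eigenvalue $\lambda$ of $W+\bz_1\bz_1^\top$ solves $s_1=1$, so $\lambda\ge\lambda_0$. The next eigenvalue is at most $\|W\|\le\lambda-t^{-1/2}$, which gives the eigengap. The top eigenvector of $YY^\top$ is proportional to $Y(\lambda-W)^{-1}\bz_1$. Its first coordinate is $1$. The other coordinates have squared norm
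\[
\bz_1^\top W(\lambda-W)^{-2}\bz_1\le L\tr W(\lambda-W)^{-2}\le32L^2\beta/n .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:block}}

Fix the state before the block. Let $X\in\R^{p\times p}$ hold the samples as rows, and let $s=s(X)$ be the next state. Write $\E_M$ for expectation under covariance $\Sigma=I+\theta M$, and $\E_0$ for the case $M=0$. Then
\[
\Delta_\tau=\tfrac\theta2\,\E_M\big[\Sigma^{-1}(X^\top X-p\Sigma)\Sigma^{-1}\mid s\big].
\]
Let $\|Y\|_F=1$ and $\zeta=\ip{X^\top X-pI}{Y}/\sqrt p$. Since $\theta p\le1/p$, the variable $\zeta$ has bounded fourth moment under both laws. It differs from $\ip{\Sigma^{-1}(X^\top X-p\Sigma)\Sigma^{-1}}{Y}/\sqrt p$ by at most $C/p$ in root mean square under $\E_M$.

Let $L$ be the likelihood ratio of $X$, and let $\bar L=\E_0[L\mid s]$. Under $\E_0$, $\log L$ is a Gaussian quadratic form whose mean and standard deviation are $O(\theta p)$. So $\E_0(L-1)^4\le C/p^4$. The event $\{\bar L<1/2\}$ therefore has probability at most $C/p^4$ under both laws. By Cauchy--Schwarz it contributes at most $C/p^2$ to $\E_M(\E_M[\zeta\mid s])^2$. The complementary event contributes
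\[
\E_0\Big[\frac{(\E_0[\zeta L\mid s])^2}{\bar L};\ \bar L\ge\tfrac12\Big]\le4\,\E_0(\E_0[\zeta\mid s])^2+4\,\E_0\zeta^2(L-1)^2 .
\]
With $\Theta=\E_0[X^\top X-pI\mid s]/\sqrt p$, we conclude that for every symmetric $Y$,
\[
\E_M\ip{\Delta_\tau}{Y}^2\le C\theta^2p\big(\E_0\ip\Theta Y^2+p^{-2}\|Y\|_F^2\big).
\]
The right side is a quadratic form that does not depend on $M$. Write it as $\sum_k\ip{Y_{\tau k}}Y^2$. By Jensen's inequality it is at most $C\theta^2p\|Y\|_F^2$.

It remains to show that $\E_0\|\Theta\|_F^2\le Cmp$. Under $\E_0$, the average divergence of the law of $X$ given $s$ from the standard Gaussian is the entropy of $s$, which is at most $mp$. By (P3), there is a standard Gaussian $X'$, independent of $s$, with $\E\|X-X'\|_F^2\le2mp$. Then $\Theta=\E[X^\top X-X'^\top X'\mid s]/\sqrt p$, so
\[
\E_0\|\Theta\|_F^2\le\frac1p\,\E\big[(\|X\|+\|X'\|)^2\|X-X'\|_F^2\big]\le Cmp .
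\]
The last step uses $\|X\|,\|X'\|\le3\sqrt p$, which fails with exponentially small probability. \qed

\section{Proof of Lemma~\ref{lem:mart}}

(i) Let $\bar X_\tau$ be the symmetric dilation of $X_\tau$. The formula for $\Delta_\tau$ above and Jensen's inequality give $\E_{\tau-1}\|\Delta_\tau\|^6e^{\|\Delta_\tau\|}\le C(\theta p)^6$. Since $e^y\le1+y+y^2+y^6e^{|y|}$, for $0<\lambda\le1$ we get
\[
\E_{\tau-1}e^{\lambda\bar X_\tau}\preceq I+\lambda^2\E_{\tau-1}\bar X_\tau^2+C(\theta p)^6I .
\]
There are at most $p\theta^{-2}$ blocks, so the last terms sum to at most $I$. Let $v$ be the sum on the right side of the claim, and note that $v\le p^4$. Apply (P4) with $t=\Lambda$, and test against $(\bx,\pm\by)/\sqrt2$. This gives
\[
\lambda\Big|\sum_{\tau\le l}\bx^\top X_\tau\by\Big|\le\lambda^2v+\Lambda+1 .
\]
Take a union bound over the powers of two $\lambda\in[p^{-3},1]$, and choose $\lambda$ within a factor of two of $(1+v)^{-1/2}$.

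(ii) The rank bound is a scalar Chernoff bound. A draw $\Pi$ from $N$ satisfies $\E e^{-\Pi}\preceq I-N/2$. Apply (P4) to the matrices $-\Pi_e$. \qed

\section{Proof of Lemma~\ref{lem:krylov}}

Put $X_{e,j}=U_{e,j}U_{e,j}^\top$, $\Psi_e=\sum_{e'\le e}\Phi_{e'}(I)$, and
\[
\omega_j=\frac1p\Big\|\max_{e\le J}\|V_e^\perp D_eU_{e,j}\|\Big\|_{(q)} .
\]
By \eqref{eq:phi}, Lemma~\ref{lem:mart}(ii) and $J\Lambda m\le r$, outside a rare event we have
\begin{equation}\label{eq:psi}
\rank V_e\le r,\qquad \tr\Psi_e\le\eta rp^2,\qquad \|\Psi_e\|\le4\Lambda\eta p^2\qquad\text{for all }e .
\end{equation}

\emph{Step 1: the posterior of $U_{e,j}$.} Fix $e$ and $j\ge1$. Condition on $G$, the transcript through epoch $e$, the projectors $V_1,\dots,V_e$, and the matrices $V_eU$ and $UK_{e,j}$. These data determine $K_{e,j}$, $\Phi_e$ and $\Psi_e$. Let $\cS$ be the orthogonal complement of the columns of $V_e$ and $UK_{e,j}$.

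For a fixed transcript and fixed draws, rotations of $\cS$ preserve both the prior on $U$ and the conditioning data. By Bayes' rule, $U_{e,j}$ is therefore an isometry from the range of $K_{e,j}^\perp$ into $\cS$, with density proportional to $F_e(UHU^\top)$ with respect to the uniform law. The logarithmic gradient of this density is $2\Pi_\cS D_eUHK_{e,j}^\perp$.

When $\|G\|\le4\sqrt r$, the matrix $H$ maps the range of $K_{e,j-1}$ into that of $K_{e,j}$. So $HK_{e,j}^\perp=K_{e,j-1}^\perp HK_{e,j}^\perp$, and the gradient has norm at most $2\|V_e^\perp D_eU_{e,j-1}\|$. Lemma~\ref{lem:transport} gives
\begin{equation}\label{eq:cover}
X_{e,j}\preceq C(ZZ^\top+\rho_{e,j}I),\qquad \|\sqrt{\rho_{e,j}}\|_{(q)}\le C\omega_{j-1}.
\end{equation}
Given the conditioning data, $Z$ has at most $r$ independent $\N(0,\Pi_\cS/p)$ columns $\bz_i$. On the rare event $\rank V_e>r$, we take $Z=0$ and $\rho_{e,j}=1$.

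Put $\rho_j=r/p+\max_e\rho_{e,j}$. Since $J^{1/q}\le2$,
\begin{equation}\label{eq:rho}
\|\sqrt{\rho_j}\|_{(q)}\le\sqrt{r/p}+C\omega_{j-1}.
\end{equation}

\emph{Step 2: contraction with depth.} By \eqref{eq:phi}, the independent matrices $\Phi_e(\bz_i\bz_i^\top)\mathbf 1\{\|\bz_i\|\le2\}$ have norm at most $4\eta p$. Their means are at most $\Phi_e(I)/p$. Apply (P4), using $e^y\le1+2y$ on $[0,1]$. Together with \eqref{eq:cover}, this gives, outside a rare event,
\[
\Phi_e(X_{e,j})\preceq C\rho_j\Phi_e(I)+C\Lambda\eta p\,I .
\]
Summing over epochs and using \eqref{eq:psi} and $J\le r$,
\begin{equation}\label{eq:left}
\Big\|\sum_{e'\le e}\Phi_{e'}(X_{e',j})\Big\|\le C\Lambda\eta p^2\rho_j .
\end{equation}
Similarly, \eqref{eq:cover}, \eqref{eq:psi} and (P1) give, outside a rare event,
\begin{equation}\label{eq:right}
\|U_{e,j}^\top\Psi_eU_{e,j}\|\le C\big(\tr\Psi_e/p+\rho_j\|\Psi_e\|\big)\le C\Lambda\eta p^2\rho_j .
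\end{equation}

Now apply Lemma~\ref{lem:mart}(i), with $L_\tau=V_{e'}^\perp$ and $R_\tau=U_{e',j}$ during epoch $e'$. Take $\bx$ in the range of $V_e^\perp$ and $\by$ in the range of $K_{e,j}^\perp$. Both families of projectors increase with $e$, so the sum through epoch $e$ equals $\bx^\top D_eU\by$. By \eqref{eq:dom}, its two variance terms are bounded by \eqref{eq:left} and \eqref{eq:right}. With \eqref{eq:rho}, this yields
\[
\omega_j\le C\Lambda^{3/2}\sqrt\eta\,\big(\sqrt{r/p}+\omega_{j-1}\big)\le\tfrac12\big(\sqrt{r/p}+\omega_{j-1}\big).
\]
Since $\omega_0\le p^C$, we obtain $\omega_{q-1}\le2\sqrt{r/p}$. By \eqref{eq:rho} and Markov's inequality, $\rho_q\le Cr/p$ except with probability $e^{-q}$.

\emph{Step 3: the bounds on $N_e$.} Outside a negligible event, we now have $X_{e,q}\preceq C\bar X$, where $\bar X=ZZ^\top+(r/p)I$. Since $\Phi_e$ is monotone,
\begin{align}
\tr N_e&\le C\ip{\bar X}{\Phi_e(\bar X)},\label{eq:tr}\\
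\|N_e\|&\le C\Big(\|Z^\top\Phi_e(ZZ^\top)Z\|+\frac rp\|Z^\top\Phi_e(I)Z\|+\frac rp\|\Phi_e(\bar X)\|\Big).\label{eq:op}
\end{align}
Condition as in Step 1, so that $\Phi_e$ is fixed and $Z$ is Gaussian. A second-moment computation and \eqref{eq:phi} give
\[
\E\ip{\bar X}{\Phi_e(\bar X)}\le\frac{Cr^2}{p^2}\sum_k\|Y_k\|_F^2+\frac r{p^2}\sum_k\ip{Y_k}{\Pi_\cS}^2\le C\eta r^2m .
\]
The variable in \eqref{eq:tr} is a nonnegative polynomial of degree four in $Z$. By (P3) and Markov's inequality, it is at most $C\Lambda\eta r^2m\le\nu m$, except with probability $e^{-q}$.

Outside a rare event, $\tr\bar X\le5r$, and (P1) gives $\|Z^\top\Phi_e(I)Z\|\le C\eta rp$. So the last two terms of \eqref{eq:op} are at most $C\eta r^2$.

For the first term we decouple. Let $\cB(Z,Z')$ be the vertical stack of the matrices $Z^\top Y_kZ'$, so that
\[
\|\cB(Z,Z')\|^2=\|Z'^\top\Phi_e(ZZ^\top)Z'\| .
\]
The mean of $\cB(Z,Z)$ has squared norm $p^{-2}\sum_k\ip{Y_k}{\Pi_\cS}^2\le\eta$. Let $Z'$ be an independent copy of $Z$, and put $Z_\pm=(Z\pm Z')/\sqrt2$. Then
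\[
\cB(Z,Z)-\cB(Z',Z')=\cB(Z_+,Z_-)+\cB(Z_-,Z_+).
\]
By Jensen's inequality, $\|\cB(Z,Z)\|_{(q)}\le\sqrt\eta+2\|\cB(Z,Z')\|_{(q)}$. Apply (P1) to $Z'$, and use $\tr\Phi_e(ZZ^\top)=\tr Z^\top\Phi_e(I)Z$. Outside a rare event,
\[
\|\cB(Z,Z')\|^2\le\frac Cp\Big(\tr\Phi_e(ZZ^\top)+r\|\Phi_e(ZZ^\top)\|\Big)\le C\eta r^2 .
\]
By Markov's inequality, $\|N_e\|\le C\eta r^2\le\nu$ outside a negligible event. A union bound over $e$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:self}}

By induction it suffices to treat one query, a unit vector $\ba$, to a pair $(\bb,\Gamma)\sim\pi_{d,\bh}$. Write $\bb=\alpha\ba+s\bb'$, where $\bb'\perp\ba$ is a unit vector and $s=\sqrt{1-\alpha^2}$. The spherical measure is $s^{d-3}\,d\alpha\,d\bb'$. Given $\bb$,
\[
\Gamma=\Big(\ba-\frac\alpha s\bb'\Big)\bx^\top+\Gamma_0 ,
\]
where $\bx=\Gamma^\top\ba\sim\N(0,s^2I_{d+m})$, and $\Gamma_0$ is an independent standard Gaussian matrix with columns orthogonal to $\ba$ and $\bb'$.

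Let $\bar\bx=\bx/\|\bx\|$. The answer to the query consists of $\bx$ and the part of $\Gamma\bar\bx$ orthogonal to $\ba$, namely
\[
\by=t\bb'+\Gamma_0\bar\bx,\qquad t=-\|\bx\|\alpha/s .
\]
The new hidden matrix is $\Gamma'=\Gamma_0(I-\bar\bx\bar\bx^\top)$. Given $(\bb,\bx,\by)$, it has the conditional law prescribed by $\pi_{d-1,\cdot}$ for the vector $\bb'$.

It remains to find the law of $\bb'$. Change variables from $\alpha$ to $t$, with $|dt/d\alpha|=\|\bx\|s^{-3}$, and use $\|\bx\|^2/s^2=\|\bx\|^2+t^2$. The joint density of $(\bb',\bx,\by)$ is proportional to
\[
|\ip\bh\bb|^m\,s^{d-3}\,s^{-(d+m)}\,\frac{s^3}{\|\bx\|}\,e^{-(\|\bx\|^2+\|\by\|^2)/2}
=|\ip\bh{\bb/s}|^m\,\frac{e^{-(\|\bx\|^2+\|\by\|^2)/2}}{\|\bx\|}.
\]
Since $t=\ip\by{\bb'}$, we have $\ip\bh{\bb/s}=\ip{\bh'}{\bb'}$, where $\bh'=\bh-\ip\bh\ba\,(\ba+\by/\|\bx\|)$. This vector is orthogonal to $\ba$, is determined by the answers, and is almost surely nonzero. \qed

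\section{Proof of Lemma~\ref{lem:stein}}

The density of $\bb$ is proportional to $|\ip\bh\bb|^mL(\bb)$, where $L(\bb)$ is the conditional mean of $F_e(M)$ given $\bb$ under $\pi_{d,\bh}$. This function is positive and Lipschitz.

Let $\phi=\|\Pi\bb\|^2$. On the sphere, $\phi/2$ has gradient $\Pi\bb-\phi\bb$ and Laplacian $\rank\Pi-d\phi$. Since $\Pi\bh=\bh$, the inner product of this gradient with $\nabla\log|\ip\bh\bb|^m$ is $m(1-\phi)$. Integration by parts gives
\[
(d+m)\,\E\phi=\rank\Pi+m+\E\ip{\Pi\bb}{\nabla\log L}\le\rank\Pi+m+\frac d2\,\E\phi+\frac{\E\|\Pi\nabla\log L\|^2}{2d}.
\]

To differentiate $L$ in a direction $\ba\perp\bb$, rotate both $\bb$ and $\Gamma$ with generator $\ba\bb^\top-\bb\ba^\top$. This preserves the conditional law of $\Gamma$ given $\bb$. We have $GG^\top=GQG^\top+\Gamma\Gamma^\top$, where the first term is fixed by the answers, and $\bb^\top\Gamma=0$. So $GG^\top$ has derivative
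\[
-\bb\ba^\top\Gamma\Gamma^\top-\Gamma\Gamma^\top\ba\bb^\top .
\]
Write the resulting derivative of $\log F_e(M)$ as $\ip\ba\bg$. When the positive part in $H$ is inactive, $\bg=\Gamma\Gamma^\top U^\top D_eU\bb/(10r)$. In general $\|\bg\|\le\|G\|^2\|D_e\|_F/r$, because taking the positive part is $1$-Lipschitz in the Frobenius norm. Finally $\nabla\log L=\E[\bg\mid\bb]$, and Jensen's inequality completes the proof. \qed

\end{document}
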